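# Artificial Replay Without Coupling: A Direct Proof of Regret Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial Replay warm-starts a bandit algorithm by reading a historical sample only when the algorithm asks for it. Banerjee, Sinclair, Tambe, Xu and Yu showed that, under *independence of irrelevant data* (IIData), its actions and regret have the same distribution as those of Full Start, which reads every sample in advance. Their proof couples two runs through a table of pre-sampled rewards and compares them by induction. We prove the theorem in full generality by examining one decision in one run. The argument is a single chain of three equalities, and it shows that the two algorithms are the same policy. We complement it with a converse and with a version for algorithms that depend on the order of each arm's rewards, such as monotone UCB.

## 1 Introduction

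In a multi-armed bandit problem, a decision maker learns the value of her actions by trying them. Often she also has a log of past actions and rewards. The direct way to use it, called Full Start, gives the whole log to a base bandit algorithm before the first round. Banerjee et al. (2022) proposed a more frugal method, Artificial Replay. It answers each proposal of the base algorithm from the log when it can, and acts in the environment only when it cannot.

Their main theorem says that this frugality costs nothing if the base algorithm satisfies IIData, meaning that data unrelated to a proposed action cannot overturn the proposal. For intuition, suppose the algorithm plays the arm with the largest index, and a sample can only lower the index of its own arm. If the leading arm has no unread samples, it would still lead after the rest of the log had been read.

### 1.1 The Overhead of Coupling

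The proof in Banerjee et al. (2022, Appendix C.1) has four stages:

1. Pre-sample a reward for every action and every round.
2. Observe that running an algorithm on this table reproduces the law of the bandit model.
3. Run both algorithms on the table, and show by induction that their actions and online histories agree.
4. Transfer this agreement back to distributions.

The intuition above involves neither randomness nor a second run. This suggests two questions:

- *Can the theorem be read off from a single run of Artificial Replay?*
- *Which assumptions does the equivalence really need?*

### 1.2 Our Contributions

Our main contribution is a proof with no reward table, no coupling and no induction over rounds (Theorem 1). We evaluate the decision rule of Full Start on the history produced by Artificial Replay itself, so there are never two histories to keep synchronized.

The one substantive step, applying IIData when replay stops, also occurs inside the induction of Banerjee et al., and the credit for it is theirs. Our observation is that this step does not need the induction hypothesis and proves the theorem by itself. The conclusion is also stronger, since it is an identity for every sequence of rewards.

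We then use the short proof to examine the assumptions. IIData is necessary for the identity on the datasets that the algorithm can reach (Theorem 2). Invariance to the order of the data is restrictive (Proposition 3), but the same proof works when each arm's rewards are ordered (Theorem 4). None of these complements is used in the proof of Theorem 1.

### 1.3 Related Work

We discuss only the nearest work; Lattimore and Szepesvári (2020) give general background.

**Historical Data and Bandits.** Shivaswamy and Joachims (2012) analyzed UCB initialized with a complete log. Artificial Replay, IIData, monotone UCB and the equivalence theorem are due to Banerjee et al. (2022), whose proof is the only earlier one we know. Agrawal et al. (2023) showed that replay can be suboptimal for best-arm identification. Meng et al. (2026) use replay to compare two different policies, and analyze their design through a shared reward stack.

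**Queues and Virtual Plays.** Joulani et al. (2013) handle delayed feedback by serving a base algorithm from one first-in, first-out queue per action. We use the same discipline in Section 4.3. Mandel et al. (2015) applied the queue method to prior data. Ye et al. (2020) alternate virtual plays from a log with online plays. These papers bound regret in terms of the regret of the base algorithm.

**Lazy Evaluation.** The accelerated greedy algorithm of Minoux (1978) postpones updates that cannot change the maximizer, and so makes valid greedy choices with less work. We view Artificial Replay in the same way, as a lazy evaluation of Full Start.

## 2 Preliminaries

We use the general model of Banerjee et al. (2022). The action set $\mathcal A$ is arbitrary. Action $a$ has a reward distribution $\Re(a)$ on $[0,1]$ with mean $\mu(a)$, and $\mathrm{OPT}=\max_a\mu(a)$. As usual, reward kernels and decision rules are measurable. A *sample* is an action–reward pair, and a *dataset* is a finite multiset of samples. We write $D+Q$ for the union of datasets, counted with multiplicity.

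**Historical Data.** A dataset $\mathcal H^{\mathrm{hist}}$ is available before play begins. We treat it as fixed and arbitrary. Statements about a random log follow by conditioning on it.

**Online Structure.** In round $t=1,\dots,T$, the decision maker plays $A_t$ and observes a fresh reward $R_t\sim\Re(A_t)$. Let $\mathcal H_t$ be the dataset of online samples from the rounds before $t$. A decision rule $A_t=f(\mathcal H_t)$ defines the law of the trajectory $(A_t,R_t)_{t\le T}$ in the standard way (Lattimore and Szepesvári 2020, Section 4.6), as the product of kernels

$$
\prod_{t=1}^{T}\delta_{f(h_t)}(da_t)\,\Re(a_t)(dr_t),\qquad h_t=\{(a_s,r_s):s<t\}. \tag{1}
$$

We write $\pi_t$ for the decision of a policy $\pi$ in round $t$, which here is the point mass at $A_t$. The regret is

$$
\mathrm{Reg}(T,\pi,\mathcal H^{\mathrm{hist}})=T\cdot\mathrm{OPT}-\sum_{t=1}^T\mu(A_t).
$$

## 3 Full Start and Artificial Replay

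A *base algorithm* is a map $\Pi$ from datasets to actions. It is deterministic, as the original definition of IIData requires. An *information relation* assigns to each dataset $D$ a binary relation $\doteq_D$ on $\mathcal A$. We assume nothing about these relations. A sample $(a,r)$ is **relevant to** $D$ if $a\doteq_D\Pi(D)$.

**Definition 1 (Full Start).** The policy $\pi^{\mathrm{FS}}$ plays $A_t=\Pi(\mathcal H^{\mathrm{hist}}+\mathcal H_t)$.

**Definition 2 (Artificial Replay).** The policy $\pi^{\mathrm{AR}}$ stores the data $D$ that it has read and the historical data $Q$ that it has not. Initially $D=\emptyset$ and $Q=\mathcal H^{\mathrm{hist}}$. Round $t$ has two steps.

1. **Replay.** While $Q$ contains a sample relevant to $D$, move any one such sample from $Q$ to $D$.
2. **Play.** Play $A_t=\Pi(D)$, observe $R_t$, and add $(A_t,R_t)$ to $D$.

This is Algorithm 2 of Banerjee et al. (2022). The loop ends because $Q$ is finite. When $A_t$ is chosen, $D$ consists of $\mathcal H_t$ and the used part of the log, and $Q$ is the unused part. Thus

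$$
D+Q=\mathcal H^{\mathrm{hist}}+\mathcal H_t. \tag{2}
$$

## 4 Theoretical Analysis of Artificial Replay

We first prove the equivalence theorem. We then give its converse and a case study of monotone UCB.

### 4.1 IIData and Regret Equivalence

**Definition 3 (IIData; Banerjee et al. 2022).** The pair $(\Pi,\doteq)$ satisfies *IIData at $D$* if $\Pi(D+Q)=\Pi(D)$ for every dataset $Q$ with no sample relevant to $D$. It satisfies *IIData* if this holds at every $D$.

**Theorem 1 (Artificial Replay Is Full Start).** *Let $(\Pi,\doteq)$ satisfy IIData. Whatever the historical data, the online rewards and the choices made during replay, Artificial Replay plays*

$$
A_t=\Pi(\mathcal H^{\mathrm{hist}}+\mathcal H_t)\quad\text{in every round } t. \tag{3}
$$

*Consequently, for every instance and horizon, the trajectories of the two algorithms have the same law. In particular,*

$$
\pi^{\mathrm{AR}}_t\overset{d}{=}\pi^{\mathrm{FS}}_t
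\qquad\text{and}\qquad
\mathrm{Reg}(T,\pi^{\mathrm{AR}},\mathcal H^{\mathrm{hist}})\overset{d}{=}\mathrm{Reg}(T,\pi^{\mathrm{FS}},\mathcal H^{\mathrm{hist}}).
$$

*Proof.* When Artificial Replay chooses $A_t$, its loop has ended, so no sample of $Q$ is relevant to $D$. By IIData and (2),

$$
A_t=\Pi(D)=\Pi(D+Q)=\Pi(\mathcal H^{\mathrm{hist}}+\mathcal H_t).
$$

This is the rule that defines Full Start, so both trajectories have the law (1) with the same $f$. The decision $\pi_t$ and the regret are functions of the trajectory. ∎

The last display in the statement is the regret coupling theorem of Banerjee et al. (2022, Theorem 2), under the same hypotheses. Our only probabilistic ingredient is the definition (1) of the model. The coupling proof needs that ingredient too, in order to identify the law of a run on the reward table.

The derivation of (3) never looks at a reward. It therefore applies to corrupted logs and to rewards chosen by an adaptive adversary. It also applies verbatim to semi-bandit feedback, where a sample describes one component of an action and each round adds several samples to both $D$ and $\mathcal H_t$.

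### 4.2 Necessity of IIData

The proof invokes IIData only at datasets that Artificial Replay holds. Call $D$ *reachable* if its samples can be listed as $x_1,\dots,x_n$ so that each $x_i$ is relevant to $\{x_1,\dots,x_{i-1}\}$.

**Theorem 2 (Converse).** *Suppose each relation $\doteq_D$ is reflexive. Then (3) holds in all runs on all historical datasets if and only if IIData holds at every reachable dataset.*

*Proof.* See Appendix A.1. ∎

### 4.3 Case Study: MonUCB

In this section there are $K$ arms, and the information relation is equality. The monotone UCB algorithm (MonUCB) of Banerjee et al. gives an arm with rewards $r_1,\dots,r_n$ the index

$$
\min\Big\{1,\ \min_{1\le k\le n}\Big(\frac{r_1+\dots+r_k}{k}+\sqrt{\frac{2\log T}{k}}\Big)\Big\}.
$$

An arm with no rewards has index $1$. The algorithm plays an arm of largest index, and we break ties by smallest label.

This index depends on the order of the rewards. After $n$ zeros followed by $n$ ones it is at most $\sqrt{2\log T/n}$, while in the reverse order it is at least $1/2$. The original theorem, like Theorem 1, is formulated for unordered data, so it does not literally cover MonUCB. No other choice of index removes this difficulty.

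**Proposition 3.** *Let $K=2$, and let $\Pi$ be a map on unordered datasets that satisfies IIData for the equality relation. It may depend on $T$. Without historical data, its expected regret is at least $T/18-3$ on one of the two Bernoulli instances with means $(2/3,1/3)$ and $(1/3,2/3)$.*

*Proof.* See Appendix A.2. ∎

The proof of Theorem 1 shows that, to allow ordered data, we need only preserve (2). Let an *ordered dataset* be a tuple $D=(D_1,\dots,D_K)$ of reward lists, and let $+$ denote concatenation arm by arm. Read Definitions 1–3 with these conventions, always appending new samples at the end of a list. In particular, Full Start takes the running minimum of MonUCB along the historical rewards as well as the online ones.

**Theorem 4 (Ordered Data).** *Theorem 1 holds for ordered datasets, provided that replay always takes the first unused sample of the proposed arm. In this form it applies to MonUCB.*

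*Proof.* We check (2) for each arm $a$. If $a$ has not been played online, then $D_a$ is a prefix of its historical list and $Q_a$ is the remainder. Otherwise $Q_a$ has been empty since the first online play of $a$, and $D_a$ is the whole historical list followed by the online rewards. So (2) holds, and the proof of Theorem 1 applies unchanged.

For MonUCB we verify IIData as Banerjee et al. do. Appending rewards to arms other than $\Pi(D)$ cannot raise their indices, and leaves the index of $\Pi(D)$ unchanged. Hence $\Pi(D)$ is still the maximizer with the smallest label. ∎

## 5 Conclusion

Under IIData, the test that ends the replay loop certifies that the unread data would not change the next action. Artificial Replay therefore computes the Full Start policy, and the equality of their regret distributions follows at once. Two questions seem worth pursuing: *(i)* which forms of order dependence can be allowed for continuous and combinatorial actions, and *(ii)* whether an approximate form of IIData gives an approximate equivalence for randomized algorithms such as Thompson sampling.

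## Appendix A: Omitted Proofs

### A.1 Section 4.2 Proofs

*Proof of Theorem 2.* Every sample that Artificial Replay adds to $D$ is relevant to $D$ at that moment. For historical samples this is the loop condition, and for online samples it follows from reflexivity. So $D$ is always reachable, and the proof of Theorem 1 needs IIData only at reachable datasets.

Conversely, let $D$ be reachable through the list $x_1,\dots,x_n$, and let $Q$ contain no sample relevant to $D$. Take $\mathcal H^{\mathrm{hist}}=D+Q$. In round 1 the loop may read $x_1,\dots,x_n$ in this order. It then stops, and the algorithm plays $\Pi(D)$. By (3), $\Pi(D)=\Pi(D+Q)$. ∎

### A.2 Section 4.3 Proofs

*Proof of Proposition 3.* Put $m=\lfloor T/6\rfloor$. We may assume $m\ge1$, since otherwise the bound is negative. Consider datasets with rewards in $\{0,1\}$, and write $D_a$ for the multiset of samples of arm $a$ in $D$. Say that $D$ *favors* arm $a$ if all of the following hold:

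- $\Pi(D)=a$;
- $D_a$ has at least $m$ zeros and at least $m$ ones;
- $D$ has at most $m$ samples of the other arm.

Suppose $D$ favors arm 1 and $E$ favors arm 2. Then $E_1\subseteq D_1$ and $D_2\subseteq E_2$ as multisets. So $D_1+E_2$ arises from $D$ by adding samples of arm 2, and from $E$ by adding samples of arm 1. IIData forces $\Pi(D_1+E_2)$ to equal both 1 and 2, a contradiction. After relabeling, we may therefore assume that no dataset favors arm 1.

Take the instance with $\mu(1)=2/3$ and $\mu(2)=1/3$, and draw the successive rewards of arm 1 from an i.i.d. sequence. The number $Z$ of zeros among its first $4m$ terms has mean $4m/3$ and variance $8m/9$. By Chebyshev's inequality,

$$
\mathbb P(m\le Z\le 3m)\ \ge\ 1-\frac{8m/9}{(m/3)^2}\ =\ 1-\frac8m .
$$

On this event arm 2 is played more than $m$ times. Otherwise arm 1 would be played at least $T-m\ge4m+1$ times, and the dataset just before its $(4m+1)$th play would favor it. Each play of arm 2 costs $1/3$, so the expected regret is at least $(m-8)/3\ge T/18-3$. ∎
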